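\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\At}{\mathcal{A}}
\newcommand{\HT}{\mathcal{HT}}
\newcommand{\AS}{\mathcal{AS}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\tp}[1]{\langle #1\rangle}
\newcommand{\la}{\leftarrow}
\newcommand{\nf}{\mathit{not}\,}
\newcommand{\f}{\mathsf{f}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\FSP}{\mathsf{F}_{\mathsf{SP}}}
\newcommand{\FR}{\mathsf{F}_{\mathsf{R}}}
\newcommand{\FM}{\mathsf{F}_{\mathsf{M}}}
\newcommand{\Fmin}{\mathsf{F}_{\mathsf{min}}}
\newcommand{\pr}[1]{\textup{\textbf{(#1)}}}
\newcommand{\Sig}[1]{\Sigma^P_{#1}}
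\newcommand{\Pii}[1]{\Pi^P_{#1}}

\title{How Well Can You Forget?\\ Optimal approximations of strong persistence\\ and the $\Sig4$-completeness of criterion $\Omega$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atoms can be forgotten from an answer set program under \emph{strong persistence} exactly when a criterion $\Omega$ fails. For the other instances, Gon\c{c}alves, Knorr, Leite and Woltran studied three classes of operators, $\FSP$, $\FR$ and $\FM$, and showed that each keeps one of the two inclusions of strong persistence. We determine the best approximations of these kinds. The class $\FSP$ is optimal. The class $\FM$ can be strictly improved on every instance that satisfies $\Omega$, and we describe all optimal results. The class $\FR$ can be improved too: over an infinite supply of atoms, the optimal operators that add no answer sets, are strongly invariant and respect strong equivalence are exactly those that select one stable valuation of the forgotten atoms. We also prove that deciding $\Omega$ is $\Sig4$-complete, already for acyclic disjunctive programs without negation, and $\Sig3$-complete for normal programs. Hence the $\Sig3$ upper bound stated in the literature for the general problem is false unless the polynomial hierarchy collapses.
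\end{abstract}

\section{Introduction}

To forget a set $V$ of atoms from a logic program $P$ is to replace $P$ by a program that does not mention $V$ and otherwise behaves like $P$. In Answer Set Programming (ASP), the standard reading of this requirement is \emph{strong persistence} \pr{SP} \citep{KA14}: whichever rules without atoms from $V$ are added to the two programs, their answer sets must agree outside $V$. \citet{GKL16} showed that such a program need not exist, and described the instances where it does not by a criterion $\Omega$. Two questions follow. How close to \pr{SP} can one get when $\Omega$ holds, and how hard is it to tell whether it holds?

Both were taken up by \citet{GKLW17}; see also the journal account \citep{GKLW20} and the survey \citep{GKL23}. They study three classes of operators. By their Theorem~3, the class $\FSP$ never loses an answer set, while $\FR$ and $\FM$ never add one, no matter which rules without atoms from $V$ are added. Their Theorem~7 states that deciding $\Omega$ is $\Sig3$-complete. Later work supplied syntactic operators \citep{BGKL19}, restricted the added rules to facts \citep{GJKLW19}, enlarged the target language by forks \citep{ACFPPV19}, and restricted the atoms of the added rules \citep{SW24}. The $\Sig3$ classification is used by \citet{BGKL19} and is stated for a generalization of $\Omega$ by \citet{SW24}. In this paper, we sharpen the answers to both questions.

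\emph{First}, we describe all results of forgetting that add no answer sets and lose as few as possible. They give a class $\Fmin$ that is at least as good as $\FM$ on every instance, and strictly better on every instance that satisfies $\Omega$. The number of answer sets retained can differ by an exponential factor. In contrast, $\FSP$ cannot be improved among the operators that lose no answer sets.

\emph{Second}, we consider operators that, like $\FR$, add no answer sets, commute with the addition of rules not mentioning $V$, and respect strong equivalence. When infinitely many atoms are available, we prove that every such operator is dominated by one that follows a single stable valuation of $V$, and that these \emph{selective} operators are exactly the optimal ones. Each of them strictly improves on $\FR$.

\emph{Third}, we prove that deciding $\Omega$ is $\Sig4$-complete. This raises the known lower bound by one level, and it contradicts the published upper bound unless the polynomial hierarchy collapses. For normal programs, the problem is $\Sig3$-complete. The closest result at the fourth level that we know of is the $\Pii4$-completeness of comparing two given programs under projection \citep{ETW05}. Our problem has only one program as input, and its hardness comes from deciding whether a succinctly given family of sets has a least member. Checking that a proposed result of forgetting is optimal in the sense of $\Fmin$ is only $\Pii3$-complete.

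After the background in Section~\ref{sec:prelim}, Sections~\ref{sec:limits}--\ref{sec:sel} treat the three kinds of approximation, Section~\ref{sec:compl} treats complexity, and Section~\ref{sec:concl} concludes.

\section{Forgetting in ASP}\label{sec:prelim}

We follow \citet{GKLW17}, with one change of convention. Instead of fixing one finite signature, we draw atoms from a countably infinite supply. Programs, interpretations and sets of forgotten atoms are all finite. Apart from the complexity results, where the signature must be allowed to grow in any case, this matters only in Theorem~\ref{thm:sel}.

\paragraph{Logic programs}
A \emph{program} is a finite set of rules
\[
a_1\vee\dots\vee a_k\la b_1,\dots,b_l,\nf c_1,\dots,\nf c_m,\nf\nf d_1,\dots,\nf\nf d_n .
\]
It is \emph{disjunctive} if $n=0$ in all rules, \emph{normal} if moreover $k\le1$, and \emph{negation-free} if $m=n=0$. A negation-free program is \emph{acyclic} if its atoms can be ordered so that in each rule the body atoms precede the head atoms. We write $\At(P)$ for the set of atoms of $P$, and say that $P$ is \emph{over} $\Sigma$ if $\At(P)\subseteq\Sigma$.

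The \emph{reduct} $P^Y$ keeps the rules with no $c_i$ in $Y$ and every $d_i$ in $Y$, and deletes their negated literals. A pair $\tp{X,Y}$ with $X\subseteq Y$ is an \emph{HT-interpretation}. It belongs to the set $\HT(P)$ of \emph{HT-models} if $Y\models P$ and $X\models P^Y$. We call
\[
P[Y]=\{X\mid \tp{X,Y}\in\HT(P)\}
\]
the \emph{slice} of $P$ at $Y$. A non-empty slice $P[Y]$ contains $Y$, and $(P\cup P')[Y]=P[Y]\cap P'[Y]$. The set $\AS(P)$ of \emph{answer sets} consists of all $Y$ with $P[Y]=\{Y\}$. Two programs are \emph{strongly equivalent}, $P\equiv P'$, iff they have the same HT-models \citep{LPV01}. We use two further facts. The first is immediate, and the second is due to \citet{CF07}.
\begin{itemize}
\item[(H1)] If $P$ is over $\Sigma$ and $X\subseteq Y$, then $\tp{X,Y}\in\HT(P)$ iff $\tp{X\cap\Sigma,Y\cap\Sigma}\in\HT(P)$.
\item[(H2)] Call a set $H$ of HT-interpretations \emph{closed} if $\tp{X,Y}\in H$ implies $\tp{Y,Y}\in H$. For each closed set $H$ of HT-interpretations within a finite set $\Sigma$, there is a program over $\Sigma$ whose HT-models within $\Sigma$ are exactly those in $H$.
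\end{itemize}

\paragraph{Forgetting}
An \emph{instance} is a pair $\tp{P,V}$ of a program and a set of atoms. A \emph{forgetting operator} $\f$ maps every instance to a program $\f(P,V)$ over $\At(P)\setminus V$. A program is \emph{$V$-free} if it has no atom from $V$. We also call such a program a \emph{context}. Put $\mathcal M_{\parallel V}=\{M\setminus V\mid M\in\mathcal M\}$. With $V$ understood, write
\[
P\sqsubseteq P'\quad\text{if}\quad \AS(P\cup C)_{\parallel V}\subseteq\AS(P'\cup C)_{\parallel V}\ \text{ for every context } C.
\]
A $V$-free program $Q$ is \emph{sound} for $\tp{P,V}$ if $Q\sqsubseteq P$, \emph{complete} if $P\sqsubseteq Q$, and \emph{exact} if it is both. Thus a sound program is better the higher it is in $\sqsubseteq$, and a complete one is better the lower it is. For operators, $\f\sqsubseteq\g$ means that $\f(P,V)\sqsubseteq\g(P,V)$ on all instances.

The following properties of an operator are required for all $P$, $P'$, $V$ and contexts $C$.
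\begin{itemize}
\item[] \pr{SP}, \pr{sSP}, \pr{wSP}: $\f(P,V)$ is exact, sound, complete, respectively.
\item[] \pr{sC}: $\AS(\f(P,V))\subseteq\AS(P)_{\parallel V}$.
\item[] \pr{CP}: $\AS(\f(P,V))=\AS(P)_{\parallel V}$.
\item[] \pr{SI}: $\f(P,V)\cup C\equiv\f(P\cup C,V)$ \ (strong invariance).
\item[] \pr{SE}: $P\equiv P'$ implies $\f(P,V)\equiv\f(P',V)$.
\item[] \pr{PP}: $\HT(P)\subseteq\HT(C)$ implies $\HT(\f(P,V))\subseteq\HT(C)$.
\end{itemize}
Properties \pr{sC} and \pr{SI} together imply \pr{sSP} \citep{GKL23}, because they give $\AS(\f(P,V)\cup C)=\AS(\f(P\cup C,V))\subseteq\AS(P\cup C)_{\parallel V}$.

From now on, $Y$ ranges over sets of atoms disjoint from $V$.

\begin{definition}[\citealp{GKL16}]
For an instance $\tp{P,V}$, let
\begin{align*}
\Rel_P^Y&=\{A\subseteq V\mid \tp{Y\cup A,Y\cup A}\in\HT(P),\ \tp{Y\cup B,Y\cup A}\notin\HT(P)\text{ for all }B\subsetneq A\},\\
R_P^{Y,A}&=\{Z\setminus V\mid\tp{Z,Y\cup A}\in\HT(P)\},\qquad
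\RR_P^Y=\{R_P^{Y,A}\mid A\in\Rel_P^Y\}.
\end{align*}
The instance \emph{satisfies $\Omega$} if some $\RR_P^Y$ is non-empty and has no least member under inclusion.
\end{definition}

We call the elements of $\Rel^Y_P$ \emph{relevant}. They are the stable valuations of $V$ once the other atoms are fixed according to $Y$. Every member of $\RR_P^Y$ contains $Y$. The three classes of \citet{GKLW17} are determined by their slices $\f(P,V)[Y]$:
\begin{itemize}
\item for $\FSP$, the slice is $\bigcap\RR_P^Y$, where $\bigcap\emptyset=\emptyset$;
\item for $\FR$, it is $\bigcup\RR_P^Y$;
\item for $\FM$, it is the least member of $\RR_P^Y$ if there is one, and $\bigcup\RR_P^Y$ otherwise.
\end{itemize}
An operator is \emph{exact when possible} if its result is exact on all instances that do not satisfy $\Omega$.

Atoms that occur nowhere can be ignored. Indeed, let $\Sigma\supseteq\At(P)\setminus V$ be finite and disjoint from $V$. By (H1), $\Rel_P^Y=\Rel_P^{Y\cap\Sigma}$, and $R_P^{Y,A}$ is the preimage of $R_P^{Y\cap\Sigma,A}$ under the surjection $X\mapsto X\cap\Sigma$ from $2^Y$ to $2^{Y\cap\Sigma}$. The same holds for slices of programs over $\Sigma$. Taking these preimages preserves and reflects inclusions. So the conditions below on families and slices hold for all $Y$ once they hold for all $Y\subseteq\Sigma$. We use this without further mention.

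\section{On the Limits of Approximation}\label{sec:limits}

We begin by expressing $\sqsubseteq$ through the families $\RR^Y_P$. The two lemmas that do so are known in substance: compare the certificates of \citet{ETW05} and the views of \citet{ACFPPV19}. We include their short proofs.

\begin{lemma}\label{lem:context}
Let $C$ be a context. If $C[Y]=\emptyset$, then $\Rel^Y_{P\cup C}=\emptyset$. Otherwise, $\Rel^Y_{P\cup C}=\Rel_P^Y$ and $R^{Y,A}_{P\cup C}=R_P^{Y,A}\cap C[Y]$. Moreover, $Y\in\AS(P\cup C)_{\parallel V}$ iff $S\cap C[Y]=\{Y\}$ for some $S\in\RR_P^Y$.
\end{lemma}
\begin{proof}
By (H1), $\tp{Z,Y\cup A}\in\HT(P\cup C)$ iff $\tp{Z,Y\cup A}\in\HT(P)$ and $Z\setminus V\in C[Y]$. This gives the first two claims. A model $Y\cup A$ of $P\cup C$ is an answer set iff its slice contains no $Z\subsetneq Y\cup A$. There is no such $Z$ with $Z\setminus V=Y$ iff $A\in\Rel^Y_{P\cup C}$. There is none with $Z\setminus V\ne Y$ iff $R^{Y,A}_{P\cup C}=\{Y\}$.
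\end{proof}

\begin{lemma}\label{lem:order}
$P\sqsubseteq P'$ iff, for every $Y$, each member of $\RR_P^Y$ includes a member of $\RR_{P'}^Y$. In particular, for $V$-free programs $Q$ and $Q'$:
\begin{enumerate}
\item[(a)] $Q\sqsubseteq Q'$ iff $\emptyset\ne Q'[Y]\subseteq Q[Y]$ whenever $Q[Y]\neq\emptyset$;
\item[(b)] $Q$ is sound iff every non-empty $Q[Y]$ includes a member of $\RR_P^Y$;
\item[(c)] $Q$ is complete iff $\emptyset\ne Q[Y]\subseteq\bigcap\RR_P^Y$ whenever $\RR_P^Y\ne\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Y\in S'\subseteq S$ and $S\cap C[Y]=\{Y\}$, then $S'\cap C[Y]=\{Y\}$. So the condition is sufficient by Lemma~\ref{lem:context}. Conversely, assume $P\sqsubseteq P'$ and let $S\in\RR_P^Y$. By (H2), there is a context with $C[Y]=(2^Y\setminus S)\cup\{Y\}$. Then $Y\in\AS(P\cup C)_{\parallel V}$. Hence some $S'\in\RR^Y_{P'}$ satisfies $S'\cap C[Y]=\{Y\}$, and so $S'\subseteq S$.

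For (a)--(c), note that $\RR_Q^Y=\{Q[Y]\}$ if $Q[Y]\ne\emptyset$, and $\RR_Q^Y=\emptyset$ otherwise.
\end{proof}

By (a), $\sqsubseteq$ is a partial order on $V$-free programs up to strong equivalence. By (b) and (c), $Q$ is exact iff, for each $Y$, the slice $Q[Y]$ is the least member of $\RR^Y_P$ or both are empty. This explains criterion $\Omega$ and shows that $\FSP$ and $\FM$ are exact when possible. The class $\FSP$ also satisfies \pr{SI}, by Lemma~\ref{lem:context}. It cannot be improved, and these two properties single it out.

\begin{proposition}\label{prop:sp}
Let $\f\in\FSP$.
\begin{enumerate}
\item[(a)] A $V$-free program $Q$ is complete for $\tp{P,V}$ iff $\f(P,V)\sqsubseteq Q$.
\item[(b)] Every operator $\g$ that satisfies \pr{SI} and is exact when possible belongs to $\FSP$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows by comparing Lemma~\ref{lem:order}(a) and (c).

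For (b), fix $X\subseteq Y$ and let $\Sigma=(\At(P)\cup Y)\setminus V$. Take a context $C$ over $\Sigma$ whose HT-models within $\Sigma$ are exactly $\tp{X,Y}$ and $\tp{Y,Y}$. By Lemma~\ref{lem:context}, $\RR^{Y'}_{P\cup C}$ is empty for all $Y'\subseteq\Sigma$ other than $Y$, and $\RR^Y_{P\cup C}$ is part of the chain $\{\{Y\},\{X,Y\}\}$. So $\tp{P\cup C,V}$ does not satisfy $\Omega$, and
\[
\g(P,V)[Y]\cap\{X,Y\}=\g(P\cup C,V)[Y]=\bigcap\RR^Y_{P\cup C}=\Bigl(\bigcap\RR_P^Y\Bigr)\cap\{X,Y\}.
\]
As $X$ was arbitrary, $\g(P,V)[Y]=\bigcap\RR^Y_P$.
\end{proof}

Since $\FSP$ is unsound whenever $\Omega$ holds, an operator with \pr{sSP} cannot both satisfy \pr{SI} and be exact when possible. The next two sections treat these two aims separately.

\section{Minimal Forgetting}\label{sec:min}

When $\RR_P^Y$ has no least member, $\FM$ takes the union of all members. By Lemma~\ref{lem:order}(b), one member is enough for soundness, and by Lemma~\ref{lem:order}(a), smaller slices retain more answer sets.

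\begin{definition}
A $V$-free program $Q$ is a \emph{minimal result} for $\tp{P,V}$ if, for each $Y$, the slice $Q[Y]$ is an inclusion-minimal member of $\RR_P^Y$ or both are empty. The class $\Fmin$ consists of the operators that return a minimal result on every instance.
\end{definition}

For a concrete member, order the atoms lexicographically by name, and put $A<A'$ if the greatest atom on which $A$ and $A'$ differ lies in $A'$. Let $\f_{\mathsf{min}}(P,V)[Y]$ be $R_P^{Y,A}$ for the first relevant $A$ such that $R_P^{Y,A}$ is minimal in $\RR_P^Y$. If there is no relevant set, let the slice be empty. By (H1) and (H2), some program over $\At(P)\setminus V$ has these slices.

\begin{theorem}\label{thm:min}
\leavevmode
\begin{enumerate}
\item[(a)] The $\sqsubseteq$-maximal sound programs for $\tp{P,V}$ are exactly the minimal results, and every sound program lies below one of them.
\item[(b)] Let $\f\in\Fmin$ and $\g\in\FM$. Then $\g(P,V)\sqsubseteq\f(P,V)$, and this relation is strict iff $\tp{P,V}$ satisfies $\Omega$.
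\item[(c)] Every operator in $\Fmin$ satisfies \pr{sSP}, \pr{CP} and \pr{PP}, and is exact when possible. The operator $\f_{\mathsf{min}}$ also satisfies \pr{SE}.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) A minimal result $Q$ is sound by Lemma~\ref{lem:order}(b). Suppose that $Q\sqsubseteq Q'$ with $Q'$ sound. If $\RR^Y_P=\emptyset$, both slices at $Y$ are empty. Otherwise, $Q[Y]\supseteq Q'[Y]\supseteq S$ for some $S\in\RR^Y_P$, and minimality forces equality. Thus $Q\equiv Q'$, so $Q$ is maximal.

Now let $Q$ be any sound program, and put $\Sigma=(\At(P)\cup\At(Q))\setminus V$. For each $Y\subseteq\Sigma$ with $\RR_P^Y\ne\emptyset$, choose a minimal member $S_Y$ of $\RR_P^Y$. If $Q[Y]\neq\emptyset$, choose it inside $Q[Y]$, as Lemma~\ref{lem:order}(b) allows. For the other $Y\subseteq\Sigma$, put $S_Y=\emptyset$. By (H2), some $Q'$ over $\Sigma$ has the slices $S_Y$. It is a minimal result, and $Q\sqsubseteq Q'$. If $Q$ is maximal, then $Q\equiv Q'$, so $Q$ is a minimal result as well.

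(b) If $\RR_P^Y$ is empty or has a least member, the two slices at $Y$ agree. Otherwise, the family has at least two members, and its union properly includes each minimal member. Apply Lemma~\ref{lem:order}(a).

(c) Property \pr{sSP} follows from (a), and exactness when possible from (b). By Lemma~\ref{lem:context} with $C=\emptyset$, if $Y\in\AS(P)_{\parallel V}$, then $\{Y\}$ belongs to $\RR_P^Y$. It is then the only minimal member, so $Y\in\AS(\f(P,V))$. With soundness, this gives \pr{CP}. If $\HT(P)\subseteq\HT(C)$, then every $R_P^{Y,A}$ is included in $C[Y]$, which gives \pr{PP}. Finally, the slices of $\f_{\mathsf{min}}(P,V)$ depend only on $V$ and $\HT(P)$.
\end{proof}

The gain over $\FM$ can be exponential.

\begin{example}\label{ex:gap}
Take $n$ disjoint copies of the program in Example~2 of \citet{GKLW17}:
\[
P_n=\{a_i\la p_i;\quad b_i\la\nf p_i;\quad p_i\la\nf\nf p_i\mid 1\le i\le n\},\qquad V=\{p_1,\dots,p_n\}.
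\]
For $n=1$, writing sets of atoms as words, the families at $\emptyset$, $a$, $b$ and $ab$ are $\emptyset$, $\{\{a\}\}$, $\{\{b\}\}$ and $\{\{b,ab\},\{a,ab\}\}$. For general $n$, their members are the products of these sets, and distinct members of one family are incomparable. Choosing $\{b,ab\}$ in each copy gives
\[
\f_{\mathsf{min}}(P_n,V)\equiv Q_n=\{a_i\la\nf b_i;\quad b_i\la\nf\nf b_i\mid 1\le i\le n\}.
\]
Add the facts $a_1,\dots,a_n$. Then $P_n$ has $2^n$ answer sets modulo $V$, namely $\{a_1,\dots,a_n\}$ together with any subset of the $b_i$, and $Q_n$ retains all of them. The results of $\FM$ and $\FR$ retain only $\{a_1,\dots,a_n\}$. Indeed, if such a set $Y$ contains $b_j$, their slice at $Y$ is $\bigcup\RR^Y_{P_n}$, which contains $Y\setminus\{b_j\}$.

Choosing $\{a,ab\}$ instead gives a minimal result that retains all answer sets under the facts $b_1,\dots,b_n$, which $Q_n$ does not. So there need not be a greatest sound program.
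\end{example}

\section{Selective Forgetting}\label{sec:sel}

The class $\FR$ satisfies \pr{sC}, \pr{SI} and \pr{SE} \citep[Proposition~8]{GKLW17}. We now determine all optimal operators with these three properties. For $X\subseteq Y$, let
\[
K_P^{X,Y}=\{\tp{B,A}\mid B\subseteq A\subseteq V,\ \tp{X\cup B,Y\cup A}\in\HT(P)\}.
\]
For a closed set $H$ of HT-interpretations within $V$, let $\Eq(H)$ consist of all $A$ such that $\tp{A,A}\in H$ and $\tp{B,A}\notin H$ for every $B\subsetneq A$. The set $K_P^{Y,Y}$ is closed, and
\[
\Rel_P^Y=\Eq(K_P^{Y,Y}),\qquad X\in R_P^{Y,A}\ \text{ iff }\ \tp{B,A}\in K_P^{X,Y}\text{ for some }B.
\]

\begin{definition}
A \emph{selector} $\sigma$ picks an element $\sigma(V,H)\in\Eq(H)$ for every $V$ and every closed $H$ within $V$ with $\Eq(H)\ne\emptyset$. The \emph{selective operator} $\f_\sigma$ is given by
\[
\f_\sigma(P,V)[Y]=R_P^{Y,A}\quad\text{with } A=\sigma(V,K_P^{Y,Y})
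\]
if $\Rel_P^Y\ne\emptyset$, and by $\f_\sigma(P,V)[Y]=\emptyset$ otherwise.
\end{definition}

Since $K_P^{Y,Y}$ depends on $Y$ only through $Y\cap\At(P)$, these are the slices of a program over $\At(P)\setminus V$. We identify operators whose results are always strongly equivalent. Let $\sigma_0$ be the selector that takes the first element of $\Eq(H)$. In Example~\ref{ex:gap}, $\f_{\sigma_0}$ also returns $Q_n$, so it too can retain exponentially more answer sets than $\FR$.

The key observation is that \pr{SI} and \pr{SE} force an operator to decide on each HT-interpretation separately.

\begin{lemma}\label{lem:local}
Let $\g$ satisfy \pr{SI} and \pr{SE}, and let $X\subseteq Y$. If $K_P^{X,Y}=K_{P'}^{X,Y}$ and $K_P^{Y,Y}=K_{P'}^{Y,Y}$, then $X\in\g(P,V)[Y]$ iff $X\in\g(P',V)[Y]$.
\end{lemma}
\begin{proof}
Let $\Sigma=(\At(P)\cup\At(P')\cup Y)\setminus V$. Take $C$ over $\Sigma$ whose HT-models within $\Sigma$ are exactly $\tp{X,Y}$ and $\tp{Y,Y}$. By hypothesis, $P\cup C$ and $P'\cup C$ have the same HT-models within $\Sigma\cup V$, so they are strongly equivalent. Hence
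\[
\g(P,V)\cup C\equiv\g(P\cup C,V)\equiv\g(P'\cup C,V)\equiv\g(P',V)\cup C.
\]
The claim follows because $X\in C[Y]$.
\end{proof}

One can view the relevant sets $A$ as voters on whether $X$ belongs to the slice. The next theorem is then an analogue of the theorem of \citet{Arrow51}: separate decisions and soundness make every optimal operator follow a single voter.

\begin{theorem}\label{thm:sel}
Consider operators defined on all instances over an infinite supply of atoms.
\begin{enumerate}
\item[(a)] Every $\f_\sigma$ satisfies \pr{sSP}, hence \pr{sC}, as well as \pr{SI}, \pr{SE} and \pr{PP}.
\item[(b)] If $\g$ satisfies \pr{sC}, \pr{SI} and \pr{SE}, then $\g\sqsubseteq\f_\sigma$ for some selector $\sigma$.
\item[(c)] If $\f_\sigma\sqsubseteq\f_\tau$, then $\sigma=\tau$.
\end{enumerate}
Consequently, the $\sqsubseteq$-maximal operators with \pr{sC}, \pr{SI} and \pr{SE} are exactly the selective ones, and each of them lies strictly above the operators in $\FR$.
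\end{theorem}
\begin{proof}
(a) Each non-empty slice is a member of $\RR^Y_P$ determined by $V$ and $\HT(P)$. This gives \pr{sSP}, \pr{SE} and \pr{PP} as in Theorem~\ref{thm:min}. For \pr{SI}, let $C$ be a context. If $C[Y]=\emptyset$, both sides have an empty slice at $Y$. Otherwise, $K^{Y,Y}_{P\cup C}=K_P^{Y,Y}$. So the same $A$, if any, is selected for $P$ and for $P\cup C$, and $R^{Y,A}_{P\cup C}=R_P^{Y,A}\cap C[Y]$ by Lemma~\ref{lem:context}.

(b) Recall that $\g$ satisfies \pr{sSP}. Fix $V$ and a closed $H$ within $V$ with $\Eq(H)\ne\emptyset$. We claim that some $A\in\Eq(H)$ has the following property:
\begin{equation}\label{eq:dict}
R_P^{Y,A}\subseteq\g(P,V)[Y]\quad\text{for all $P$ and $Y$ with }K_P^{Y,Y}=H\text{ and }\g(P,V)[Y]\ne\emptyset.
\end{equation}
Suppose not. Then each $A\in\Eq(H)$ has a counterexample $P_A,Y_A,X_A$ with
\[
K_{P_A}^{Y_A,Y_A}=H,\qquad Y_A\in\g(P_A,V)[Y_A],\qquad X_A\in R_{P_A}^{Y_A,A}\setminus\g(P_A,V)[Y_A].
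\]
In particular, $X_A\subsetneq Y_A$. We may assume that $P_A$ is over $Y_A\cup V$. Indeed, by (H2) some program over this set has the same HT-models within it as $P_A$, and by Lemma~\ref{lem:local} the replacement does not change $\g(P_A,V)[Y_A]$.

We merge these counterexamples into one instance. Choose distinct atoms $e_A$, for $A\in\Eq(H)$, that lie outside $V$ and outside all the sets $Y_{A'}$. Put
\[
Y=\bigcup_{A\in\Eq(H)}(Y_A\cup\{e_A\}),\qquad Z_A=X_A\cup\{e_A\}.
\]
The sets $Z_A$ are pairwise distinct. They differ from $Y$ because $Z_A\cap Y_A=X_A\neq Y_A$. As $P_A$ is over $Y_A\cup V$ and $\g(P_A,V)$ is over $Y_A$, fact (H1) gives
\[
K_{P_A}^{Y,Y}=H,\qquad Y\in\g(P_A,V)[Y],\qquad Z_A\in R_{P_A}^{Y,A}\setminus\g(P_A,V)[Y].
\]
By (H2), there is a program $P^*$ over $Y\cup V$ with
\[
K_{P^*}^{Y,Y}=H\qquad\text{and}\qquad K_{P^*}^{Z_A,Y}=K_{P_A}^{Z_A,Y}\quad\text{for all }A\in\Eq(H).
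\]
The HT-models prescribed here form a closed set, since $\tp{B,A'}\in K_{P_A}^{Z_A,Y}$ implies $\tp{A',A'}\in K_{P_A}^{Y,Y}=H$.

By Lemma~\ref{lem:local}, the slice $\g(P^*,V)[Y]$ contains $Y$ and none of the sets $Z_A$. But $\Rel^Y_{P^*}=\Eq(H)$, and $Z_A\in R_{P^*}^{Y,A}$ for each $A\in\Eq(H)$. So this non-empty slice includes no member of $\RR^Y_{P^*}$. This contradicts Lemma~\ref{lem:order}(b) and proves the claim.

Let $\sigma(V,H)$ be an element that satisfies \eqref{eq:dict}. If $\g(P,V)[Y]\ne\emptyset$, then $\Rel_P^Y\ne\emptyset$ by soundness, and \eqref{eq:dict} gives $\emptyset\ne\f_\sigma(P,V)[Y]\subseteq\g(P,V)[Y]$. Thus $\g\sqsubseteq\f_\sigma$.

(c) Suppose that $\sigma(V,H)\ne\tau(V,H)=A$. Take an atom $e\notin V$ and put $Y=\{e\}$. By (H2), there is a program $P$ with $K_P^{Y,Y}=H$ and $K_P^{\emptyset,Y}=\{\tp{A,A}\}$. Then $\f_\sigma(P,V)[Y]=\{Y\}$ and $\f_\tau(P,V)[Y]=\{\emptyset,Y\}$. So $Y$ is an answer set of the first result but not of the second, and $\f_\sigma\not\sqsubseteq\f_\tau$.

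For the final statement, a maximal operator is selective by (a) and (b). Conversely, if $\f_\sigma\sqsubseteq\g$ and $\g$ has the three properties, then $\f_\sigma\sqsubseteq\g\sqsubseteq\f_\tau$ for some $\tau$. By (c), $\tau=\sigma$, so $\g$ and $\f_\sigma$ coincide. An operator in $\FR$ lies below every $\f_\sigma$ by Lemma~\ref{lem:order}(a). As there is more than one selector, (c) shows that it coincides with none of them.
\end{proof}

\section{Complexity}\label{sec:compl}

We use the standard complete problems for the polynomial hierarchy \citep{Sto76,Wra76}. Evaluating a quantified Boolean formula with $k$ alternating blocks is $\Sig k$-complete if the first block is existential, and $\Pii k$-complete if it is universal. The matrix may be taken to be a CNF if the last block is existential, and the negation of a CNF otherwise.

We start with upper bounds. The first part of the next lemma is routine; compare the model checking results of \citet{EFW07}.

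\begin{lemma}\label{lem:upper}
Given $P$, $V$, $X\subseteq Y$ and $A\subseteq V$, deciding $A\in\Rel_P^Y$ is in $\mathrm{coNP}$, and deciding $X\in R_P^{Y,A}$ is in $\mathrm{NP}$. Both take polynomial time for normal $P$. Deciding whether $\RR_P^Y$ has a least member is in $\Sig3$, and in $\Sig2$ for normal $P$.
\end{lemma}
\begin{proof}
HT-models can be checked in polynomial time, which gives the first two bounds. For normal $P$, the reduct $P^{Y\cup A}$ is a set of Horn clauses. After checking $Y\cup A\models P$, we decide $X\in R_P^{Y,A}$ by one Horn satisfiability test, with the atoms outside $A$ fixed according to $X$. We decide relevance by one such test for each $p\in A$, with $X=Y$ and $p$ set to false.

The family has a least member iff
\[
\exists A\,\Bigl(A\in\Rel_P^Y\ \wedge\ \forall A'\,\forall X\,\bigl(A'\notin\Rel_P^Y\ \vee\ X\notin R_P^{Y,A}\ \vee\ X\in R_P^{Y,A'}\bigr)\Bigr).
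\]
The condition on $A$ is in $\Pii2$, and in $\mathrm{coNP}$ for normal $P$.
\end{proof}

For the lower bounds, we represent the literals $v$ and $\neg v$ by atoms $v$ and $\bar v$, and write $\bar l$ for the complement of $l$. For a set $\mathbf x$ of variables, $L(\mathbf x)$ is the set of all its literal atoms. An assignment is identified with its set of true literals. A \emph{cover} of $\mathbf x$ is a subset of $L(\mathbf x)$ that includes an assignment.

Let $\psi$ be a CNF over disjoint sets $\mathbf y,\mathbf a,\mathbf x,\mathbf z$ of variables. We denote their assignments by $\eta,\alpha,\xi,\zeta$, respectively. Let $P_\psi$ be the following program, where $s$ and $t$ are new atoms:
\begin{align*}
v\vee\bar v&\la &&\text{for every variable }v,\\
\bot&\la v,\bar v&&\text{for }v\in\mathbf y\cup\mathbf a,\\
t&\la v,\bar v&&\text{for }v\in\mathbf x\cup\mathbf z,\\
t&\la\bar l_1,\dots,\bar l_k&&\text{for every clause }l_1\vee\dots\vee l_k\text{ of }\psi,\\
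l&\la s&&\text{for }l\in L(\mathbf x\cup\mathbf z).
\end{align*}
This is a variant of the saturation technique of \citet{EG95}, with the saturating atom split into $s$ and $t$. The program is negation-free. It is also acyclic: put $s$ first, then the literal atoms, and $t$ last.

\begin{lemma}\label{lem:encode}
Assume that $\psi$ has a unit clause $z_0$ with $z_0\in\mathbf z$. Let $V=L(\mathbf a\cup\mathbf z)$, and put
\[
Y_\eta=\eta\cup L(\mathbf x)\cup\{s,t\},\qquad W_{\eta,\alpha}=\{\xi\mid \psi(\eta,\alpha,\xi,\zeta)\text{ holds for some }\zeta\}.
\]
\begin{enumerate}
\item[(a)] The members of $\RR^{Y_\eta}_{P_\psi}$ are the sets $U_\eta\cup\{\eta\cup\xi\mid\xi\in W_{\eta,\alpha}\}$, for all $\alpha$. Here $U_\eta$ does not depend on $\alpha$, and all its elements contain $t$.
\item[(b)] For every other $Y\subseteq\At(P_\psi)\setminus V$, the family $\RR^Y_{P_\psi}$ is empty or has a least member.
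\end{enumerate}
\end{lemma}
\begin{proof}
A model that contains $s$ contains $z_0$ and $\bar z_0$, and hence $t$. So the models of $P_\psi$ are exactly the following sets:
\begin{enumerate}
\item[(I)] $\eta\cup\alpha\cup\xi\cup\zeta$, where $\psi(\eta,\alpha,\xi,\zeta)$ holds;
\item[(II)] $\eta\cup\alpha\cup D\cup E\cup\{t\}$, where $D$ is a cover of $\mathbf x$ and $E$ is a cover of $\mathbf z$;
\item[(III)] $\eta\cup\alpha\cup L(\mathbf x\cup\mathbf z)\cup\{s,t\}$.
\end{enumerate}
The program equals each of its reducts. Therefore the relevant sets at $Y$ are the minimal $A\subseteq V$ for which $Y\cup A$ is a model, and for these $R^{Y,A}_{P_\psi}$ consists of the sets $M\setminus V$ for the models $M\subseteq Y\cup A$.

At $Y_\eta$, the relevant sets are all $\alpha\cup L(\mathbf z)$. The models of types (II) and (III) inside $Y_\eta\cup\alpha\cup L(\mathbf z)$ contribute
\[
U_\eta=\{Y_\eta\}\cup\{\eta\cup D\cup\{t\}\mid D\text{ a cover of }\mathbf x\}.
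\]
Those of type (I) contribute the sets $\eta\cup\xi$ with $\xi\in W_{\eta,\alpha}$. This proves (a).

Any other $Y$ with a non-empty family comes from a model of type (I) or (II). If $Y=\eta\cup\xi$, the only member is $\{Y\}$, because models of type (I) are minimal. If $Y=\eta\cup D\cup\{t\}$, the relevant sets are all $\alpha\cup\zeta$, and
\[
R^{Y,\alpha\cup\zeta}_{P_\psi}=\{\eta\cup D'\cup\{t\}\mid D'\subseteq D\text{ a cover of }\mathbf x\}\ \cup\ \{\eta\cup\xi\mid\xi\subseteq D,\ \psi(\eta,\alpha,\xi,\zeta)\}.
\]
The first part is common to all members. The second is empty when $\zeta$ makes $z_0$ false. Such a $\zeta$ therefore gives a least member.
\end{proof}

We can now classify criterion $\Omega$.

\begin{theorem}\label{thm:omega}
Deciding whether $\tp{P,V}$ satisfies $\Omega$ is $\Sig4$-complete. Hardness holds for acyclic negation-free disjunctive programs.
\end{theorem}
\begin{proof}
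For membership, guess $Y\subseteq\At(P)\setminus V$ and $A\subseteq V$. Then verify that $A\in\Rel_P^Y$ and that $\RR_P^Y$ has no least member. By Lemma~\ref{lem:upper}, the verification is in $\Pii3$.

For hardness, consider
\[
\Phi=\exists\mathbf y\,\forall\mathbf b\,\exists\mathbf w\,\forall\mathbf u\ \neg\varphi,
\]
where $\varphi$ is a CNF and $\mathbf b=\{b_1,\dots,b_n\}$ with $n\ge1$. Take new variables $\mathbf a=\{a_1,\dots,a_n\}$, $z_0$ and $z_1$. Put $\mathbf x=\mathbf b\cup\mathbf w$, $\mathbf z=\mathbf u\cup\{z_0,z_1\}$, and
\[
\psi=z_0\ \wedge\ \bigwedge_{i=1}^n\bigl((z_1\vee a_i\vee\neg b_i)\wedge(z_1\vee\neg a_i\vee b_i)\bigr)\ \wedge\bigwedge_{c\text{ a clause of }\varphi}(\neg z_1\vee c).
\]
Write $\beta$ and $\omega$ for assignments to $\mathbf b$ and $\mathbf w$, and $\beta_\alpha$ for the assignment that gives each $b_i$ the value of $a_i$ in $\alpha$. Distinguishing the two values of $z_1$, we obtain
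\[
W_{\eta,\alpha}=G_\eta\cup J_\alpha,
\]
where
\[
G_\eta=\{\beta\cup\omega\mid\exists\mathbf u\,\varphi(\eta,\beta,\omega,\mathbf u)\},\qquad J_\alpha=\{\beta_\alpha\cup\omega\mid\omega\text{ an assignment to }\mathbf w\}.
\]
The sets $J_\alpha$ are pairwise disjoint, and there are at least two of them. Hence $\bigcap_\alpha W_{\eta,\alpha}=G_\eta$. A non-empty family has a least member iff its intersection is a member. By Lemma~\ref{lem:encode}(a), it follows that
\begin{equation}\label{eq:least}
\RR^{Y_\eta}_{P_\psi}\text{ has a least member}
\iff\exists\alpha\ J_\alpha\subseteq G_\eta
\iff\exists\mathbf b\,\forall\mathbf w\,\exists\mathbf u\ \varphi(\eta,\mathbf b,\mathbf w,\mathbf u).
\end{equation}
By Lemma~\ref{lem:encode}(b), the instance $\tp{P_\psi,L(\mathbf a\cup\mathbf z)}$ satisfies $\Omega$ iff the conditions in \eqref{eq:least} fail for some $\eta$. This holds iff $\Phi$ is true. The instance can be built in polynomial time.
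\end{proof}

Thus deciding whether an exact result exists is $\Pii4$-complete. The membership in $\Sig3$ stated in Theorem~7 of \citet{GKLW17} would imply $\Sig3=\Sig4$. The same applies to Proposition~23(ii) of \citet{SW24}, whose criterion $\Omega_{A,B}$ has $\Omega$ as a special case by their Propositions~5 and~8. The third level is the right one for normal programs.

\begin{theorem}\label{thm:normal}
For normal programs $P$, deciding whether $\tp{P,V}$ satisfies $\Omega$ is $\Sig3$-complete.
\end{theorem}
\begin{proof}
Membership follows from Lemma~\ref{lem:upper} as before. For hardness, let $\Phi=\exists\mathbf y\,\forall\mathbf b\,\exists\mathbf w\,\varphi$, where $\varphi$ is a CNF with clauses $c_1,\dots,c_m$ and $\mathbf b=\{b_1,\dots,b_n\}$ with $n\ge1$. Put $\mathbf x=\mathbf b\cup\mathbf w$. We may assume that $v\vee\neg v$ is among the clauses for each $v\in\mathbf x$. With $\mathbf a$ and $\beta_\alpha$ as above, let $P$ consist of
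\begin{align*}
&v\la\nf\bar v;\quad\bar v\la\nf v;\quad\bot\la v,\bar v&&\text{for }v\in\mathbf y\cup\mathbf a,\\
&v\la s;\quad\bar v\la s;\quad s\la v,\bar v&&\text{for }v\in\mathbf x,\\
&h_j\la l&&\text{for }1\le j\le m\text{ and each literal }l\text{ of }c_j,\\
&d\la a_i,\bar b_i;\quad d\la\bar a_i,b_i&&\text{for }1\le i\le n,\\
&s\la d,h_1,\dots,h_m;\quad\bot\la\nf s.
\end{align*}
Let $V=L(\mathbf a)\cup\{d,h_1,\dots,h_m\}$.

Every model contains $s$ and $L(\mathbf x)$, and it determines assignments $\eta$ and $\alpha$. So only the sets $Y=\eta\cup L(\mathbf x)\cup\{s\}$ can have a non-empty family. The reduct for such a model consists of the facts $\eta\cup\alpha$ and the negation-free rules of $P$. Hence each $\alpha$ gives exactly one relevant set at $Y$, namely
\[
A_\alpha=\alpha\cup\{d\}\cup\{h_j\mid c_j\text{ has a literal in }Y\}.
\]

Every $X\in R_P^{Y,A_\alpha}$ includes $\eta$, and it equals $Y$ if it contains $s$. Consider $X=\eta\cup\pi$ with $\pi\subseteq L(\mathbf x)$. The atoms of $V$ that the reduct derives from $X$ without using $s$ are those of $\alpha$, each $h_j$ for which $c_j$ has a literal in $X$, and $d$ if $\pi$ contradicts $\beta_\alpha$. All of them lie in $A_\alpha$. So $X\in R_P^{Y,A_\alpha}$ iff no rule with head $s$ applies to $X$ and these atoms.

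The rules $s\la v,\bar v$ exclude exactly the inconsistent $\pi$. Because of the tautological clauses, a consistent $\pi$ triggers $s\la d,h_1,\dots,h_m$ iff it is a full assignment $\beta\cup\omega$ such that $\beta\ne\beta_\alpha$ and $\varphi(\eta,\beta,\omega)$ holds. Thus
\[
R_P^{Y,A_\alpha}=\bigl(\{Y\}\cup\{\eta\cup\pi\mid\pi\subseteq L(\mathbf x)\text{ consistent}\}\bigr)\setminus\{\eta\cup\beta\cup\omega\mid\beta\ne\beta_\alpha,\ \varphi(\eta,\beta,\omega)\}.
\]
Since $n\ge1$, the intersection over all $\alpha$ omits every $\eta\cup\beta\cup\omega$ that satisfies $\varphi$. It equals $R_P^{Y,A_\alpha}$ iff no $\omega$ satisfies $\varphi(\eta,\beta_\alpha,\omega)$. So $\RR_P^Y$ has no least member iff $\forall\mathbf b\,\exists\mathbf w\,\varphi$ holds under $\eta$. Therefore $\Omega$ holds iff $\Phi$ is true.
\end{proof}

The \emph{model checking problem} of an operator $\f$ asks, given $P$, $V$ and $X\subseteq Y$, whether $X\in\f(P,V)[Y]$. Lemma~6.3 of \citet{GKLW17} places this problem for $\FM$ in $\Sig3\cap\Pii3$. Unless the hierarchy collapses, no operator that is sound and exact when possible meets that bound.

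\begin{theorem}\label{thm:mc}
\leavevmode
\begin{enumerate}
\item[(a)] For $\f\in\FM$, model checking is $\Pii3$-complete.
\item[(b)] Let $\f$ satisfy \pr{sSP} and be exact when possible. If its model checking problem is in $\Sig3\cap\Pii3$, then $\Sig3=\Sig4$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The set $X$ is in the slice iff it is in some member of $\RR_P^Y$ and, in addition, it is in all members or there is no least member. By Lemma~\ref{lem:upper}, these three conditions are in $\Sig2$, $\Pii2$ and $\Pii3$, respectively.

For hardness, start from $\forall\mathbf b\,\exists\mathbf w\,\forall\mathbf u\,\neg\varphi$. Add a new variable $b_0$ to $\mathbf b$ and the unit clause $b_0$ to $\varphi$. This does not change the truth value. Apply the reduction of Theorem~\ref{thm:omega} with $\mathbf y=\eta=\emptyset$. An assignment $\xi$ that makes $b_0$ false lies in some $J_\alpha$ but not in $G_\emptyset$. So it lies in the union of $\RR^{Y_\emptyset}_{P_\psi}$ but not in the intersection. It therefore belongs to $\f(P_\psi,V)[Y_\emptyset]$ iff this family has no least member. By \eqref{eq:least}, this holds iff the given formula is true.

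(b) Criterion $\Omega$ holds iff $\f(P,V)$ is not complete. By Lemma~\ref{lem:order}(c), this means that there are $Y\subseteq\At(P)\setminus V$ and $A\in\Rel_P^Y$ such that either $Y\notin\f(P,V)[Y]$, or some $X\in\f(P,V)[Y]$ lies outside $R_P^{Y,A}$. Under the hypothesis, this condition is in $\Sig3$. Now apply Theorem~\ref{thm:omega}.
\end{proof}

In contrast, checking a proposed result stays on the third level, because membership in its slices takes polynomial time. Part (c) below is Theorem~6 of \citet{GKLW17}. Their argument uses Lemma~6.3, so we give one that avoids it.

\begin{theorem}\label{thm:recog}
Given $P$, $V$ and a $V$-free program $Q$, each of the following problems is $\Pii3$-complete:
\begin{enumerate}
\item[(a)] deciding whether $Q$ is a $\sqsubseteq$-maximal sound program for $\tp{P,V}$;
\item[(b)] deciding whether $Q\equiv\f_{\sigma_0}(P,V)$;
\item[(c)] deciding whether $Q\equiv\f(P,V)$ for $\f\in\FM$.
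\end{enumerate}
\end{theorem}
\begin{proof}
For membership, it suffices to give a $\Pii3$ test for each $Y\subseteq(\At(P)\cup\At(Q))\setminus V$. The inclusion $R_P^{Y,A}\subseteq Q[Y]$ is in $\mathrm{coNP}$, and the reverse inclusion is in $\Pii2$. Hence the following condition is in $\Sig2$:
\begin{equation}\label{eq:below}
R_P^{Y,A}\subseteq Q[Y]\quad\text{for some }A\in\Rel_P^Y.
\end{equation}

For (a), we use Theorem~\ref{thm:min}(a). That $Q[Y]$ and $\Rel_P^Y$ are both empty is a $\Pii2$ condition. The slice $Q[Y]$ is a minimal member of $\RR_P^Y$ iff \eqref{eq:below} holds and every relevant $A$ with $R_P^{Y,A}\subseteq Q[Y]$ also satisfies $Q[Y]\subseteq R_P^{Y,A}$. The latter condition is in $\Pii2$.

For (b), the first relevant set, if any, is found atom by atom with polynomially many $\Sig2$ queries. So for each $X\subseteq Y$, a polynomial-time machine with a $\Sig2$ oracle decides whether the two slices agree on $X$.

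For (c), the slice is correct in exactly two cases. In the first, $Q[Y]$ is the least member. This means that \eqref{eq:below} holds and that $Q[Y]\subseteq R_P^{Y,A}$ for all relevant $A$, a conjunction of a $\Sig2$ and a $\Pii2$ condition. In the second, there is no least member, and every $X\subseteq Y$ lies in $Q[Y]$ iff it lies in $\bigcup\RR_P^Y$. Both of these conditions are in $\Pii3$.

For hardness, take $\forall\mathbf y\,\exists\mathbf a\,\forall\mathbf z\,\neg\psi$, where $\psi$ is a CNF and $\mathbf z\ne\emptyset$. With $\mathbf x=\emptyset$, put
\begin{gather*}
P=P_\psi\cup\{s\la t;\ \bot\la\nf s\},\qquad V=L(\mathbf a\cup\mathbf z)\cup\{s,t\},\\
Q=\{v\vee\bar v\la{};\ \ \bot\la v,\bar v\mid v\in\mathbf y\}.
\end{gather*}
The models of $P$ are the sets $\eta\cup\alpha\cup L(\mathbf z)\cup\{s,t\}$. The proper subsets of such a model that satisfy its reduct are the sets $\eta\cup\alpha\cup\zeta$ that satisfy $\psi$. Thus $\RR_P^\eta=\{\{\eta\}\}$ if $\exists\mathbf a\,\forall\mathbf z\,\neg\psi$ holds under $\eta$, and all other families at subsets of $L(\mathbf y)$ are empty. Moreover, $Q[\eta]=\{\eta\}$ for every $\eta$, and the other slices of $Q$ within $L(\mathbf y)$ are empty. So each of the three questions has a positive answer iff the formula is true.
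\end{proof}

\section{Concluding Remarks}\label{sec:concl}

We have determined how well strong persistence can be approximated from either side. Among complete results, that of $\FSP$ is the best. Among sound results, the best are those of $\Fmin$, and they improve on $\FM$ whenever $\Omega$ holds. If \pr{SI} and \pr{SE} are required as well, then, over an infinite supply of atoms, the best sound operators are the selective ones. Deciding whether an approximation is needed at all is $\Sig4$-complete in general and $\Sig3$-complete for normal programs.

Optimal sound operators have to make choices. In Example~\ref{ex:gap}, a minimal result must favour either $a$ or $b$, whereas $\FR$ and $\FM$ treat the two atoms alike. It would be useful to guide this choice by knowledge of the rules that are likely to be added later. Our operators are also defined only through their HT-models. Constructing them by rule transformations, as \citet{BGKL19} did for $\FSP$ and a single atom, is left for future work.

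\end{document}
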